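\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Sharp Surrogate Condition for the Two-Stage Adaptive Metropolis Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage adaptive Metropolis algorithm learns its proposal covariance from past samples, and screens each proposal with a cheap surrogate $\pi^*$ before evaluating the target $\pi$. Mondal, Yin and Mandal stated a strong law of large numbers for bounded targets with bounded support, with no condition on the surrogate. Their proof needs $\pi^*$ and $\pi/\pi^*$ to be bounded. We prove that integrability of these two functions is enough. The target may then be any density with bounded support, and the law holds for every $\pi$-integrable function. The integrability exponent one is optimal. For every $\eta<1$ and all large dimensions $d$, we construct bounded densities $\pi$ and $\pi^*$, positive on the same bounded set, such that $(\pi/\pi^*)^\eta$ is integrable and the strong law fails for the unmodified algorithm with the standard scaling $2.4^2/d$. In particular, the original theorem is false as stated. When $\pi^*$ and $\pi/\pi^*$ are bounded, we also show that the total variation error after $n$ steps has exact order $1/n$, for all but finitely many values of the regularization parameter.

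\medskip\noindent
\textbf{Keywords:} Markov chain Monte Carlo, Adaptive Metropolis, Delayed acceptance, Ergodicity, Strong law of large numbers.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is the standard way to integrate against a density known only up to a constant. A random walk sampler needs a well-chosen proposal covariance, and it needs one evaluation of the target at every step. The adaptive Metropolis (AM) algorithm of Haario et al.\ (2001) addresses the first need by estimating the covariance during the run. The two-stage, or delayed-acceptance, method (Christen and Fox 2005; Efendiev et al.\ 2006) addresses the second by discarding poor proposals on the evidence of a surrogate.

The theory of adaptation has grown considerably. Andrieu and Moulines (2006) proved limit theorems through the Poisson equation, and Roberts and Rosenthal (2007) through coupling. Saksman and Vihola (2010) and Fort et al.\ (2011) treated AM on unbounded domains for regular light-tailed targets, and Atchad\'e and Fort (2010) allowed subgeometric kernels. Recent accounts include Laitinen and Vihola (2024) and Chotard (2026). These results rely on drift, uniform ergodicity or stability assumptions, which for a two-stage kernel depend on the surrogate. A poor surrogate can destroy geometric ergodicity (Banterle et al.\ 2019), although without adaptation any positive surrogate gives consistent averages. Sherlock et al.\ (2017) proved ergodicity for a scheme that adapts the surrogate itself. In the other direction, {\L}atuszy\'nski et al.\ (2013) showed that diminishing adaptation can make a sampler transient, using an adaptation rule designed for that purpose.

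Mondal et al.\ (2021) combined the two methods in the two-stage adaptive Metropolis (TSAM) algorithm. Their Theorem 1 asserts that averages of bounded functions converge whenever $\pi$ is bounded and has bounded support. No assumption is made on $\pi^*$. However, the minorization used in their proof holds only if $\pi^*$ and $\pi/\pi^*$ are both bounded. Since the proposal covariances stay in a compact set and change by $O(1/n)$ per step, one might expect positivity of $\pi^*$ to be enough all the same.

We show that it is not, and we find the optimal integrability exponent. Theorem~\ref{thm1} proves the strong law when $\pi^*$ and $\pi/\pi^*$ are integrable. It requires neither the target nor the test function to be bounded. Theorem~\ref{thm2} shows that $L^1$ cannot be replaced by $L^\eta$ for any $\eta<1$, even for bounded $\pi$ and $\pi^*$. The failure is produced by the ordinary empirical covariance update with the usual scaling. Theorem~\ref{thm3} returns to the case covered by the original proof and gives the leading term of the error in the law of $X_n$. Upper bounds on this error for adaptive samplers were obtained by Atchad\'e and Rosenthal (2005) and Andrieu and Atchad\'e (2007). The lower bounds of Brown and Rosenthal (2024) come from the tails of the target, whereas ours comes from the adaptation. Throughout, we retain the assumption of bounded support.

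Section~\ref{desc} recalls the algorithm, and Section~\ref{erg} states and proves the three theorems. Section~\ref{app} applies them to some targets and surrogates. Section~\ref{disc} discusses what remains open.

\section{Description of the algorithm}\label{desc}

Let $\pi$ be a probability density on $\mathbb{R}^d$ such that $D=\{\pi>0\}$ is bounded. Let $\pi^*\ge0$ be a finite measurable function that is positive on $D$, and put
\[
w=\pi/\pi^*\quad\text{on }D.
\]
Fix $s=s_d>0$, $\epsilon>0$, an integer $t_0\ge2$, a positive definite matrix $C_0$ and a starting point $X_0=x_0\in D$. Given $X_0,\dots,X_n$, the next state is generated as follows.

\begin{enumerate}
\item Draw $Y$ from the normal distribution with mean $X_n$ and covariance
\[
\Gamma_n=\begin{cases}C_0,& n+1<t_0,\\
s\,\mathrm{cov}(X_0,\dots,X_n)+s\epsilon I,& n+1\ge t_0.\end{cases}
\]
\item Pass $Y$ to the second stage with probability $\min\{1,\pi^*(Y)/\pi^*(X_n)\}$.
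\item If $Y$ was passed and lies in $D$, set $X_{n+1}=Y$ with probability $\min\{1,w(Y)/w(X_n)\}$. In all other cases set $X_{n+1}=X_n$.
\end{enumerate}

\noindent{\bf Remark 1:} Here $\mathrm{cov}(X_0,\dots,X_n)=n^{-1}\sum_{i=0}^n(X_i-\bar X_n)(X_i-\bar X_n)^T$, where $\bar X_n$ is the mean of the $n+1$ points. For $n\ge t_0$,
\begin{equation}\label{rec}
\Gamma_n-\Gamma_{n-1}=\frac{s}{n+1}(X_n-\bar X_{n-1})(X_n-\bar X_{n-1})^T+\frac{s\epsilon I-\Gamma_{n-1}}{n}.
\end{equation}
All the $\Gamma_n$ lie in a deterministic compact convex set $\mathcal K$ of positive definite matrices, and $|\Gamma_n-\Gamma_{n-1}|\le K/n$. The letter $K$ denotes finite constants whose values may change.

\medskip\noindent{\bf Remark 2:} Positivity of $\pi^*$ on $D$ excludes a trivial failure, since the chain never enters $\{\pi^*=0\}$. The choice $\pi^*=\pi$ gives the AM algorithm.

\section{Ergodicity of the algorithm}\label{erg}

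Write $q_C$ for the $N(0,C)$ density and $\pi(f)=\int_Df\pi\,dx$. With the covariance frozen at $C$, the transition operator is
\begin{equation}\label{ker}
Q_Cf(x)=f(x)+\int_Dq_C(y-x)\alpha(x,y)\big(f(y)-f(x)\big)\,dy,
\end{equation}
where
\[
\alpha(x,y)=\min\Big\{1,\frac{\pi^*(y)}{\pi^*(x)}\Big\}\min\Big\{1,\frac{w(y)}{w(x)}\Big\}.
\]
The function $\pi(x)\alpha(x,y)$ is symmetric, so $Q_C$ is $\pi$-reversible. There are constants with $0<q_-\le q_C(y-x)\le q_+$ for $x,y\in D$ and $C\in\mathcal K$. Moreover, $q_C(y-x)$ is real-analytic in $C$, uniformly in $x,y\in D$. In particular $C\mapsto Q_C$ is Lipschitz on $\mathcal K$, as an operator on bounded functions with the supremum norm.

Put
\[
H=\max(1,\pi^*)\max(1,w),\qquad \nu=\min(1,\pi^*)\min(1,w)=\pi/H.
\]
Treating the two factors of $\alpha$ separately gives
\begin{equation}\label{ab}
\frac{\nu(y)}{H(x)}\le\alpha(x,y)\le\min\Big\{\frac{H(y)}{H(x)},\frac{\nu(y)}{\nu(x)},\frac{\pi(y)}{\pi(x)}\Big\}.
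\end{equation}

The proof of Mondal et al.\ (2021) rests on the existence of $\delta>0$ with
\begin{equation}\label{doe}
Q_C(x,A)\ge\delta\,\pi(A)\qquad\text{for all }x\in D,\ A\subset D,\ C\in\mathcal K.
\end{equation}
By \eqref{ab}, this holds if $\pi^*$ and $w$ are bounded on $D$. Conversely, the probability of leaving $x$ is at most $q_+\int_D\min\{1,w(y)/w(x)\}\,dy$, which tends to zero as $w(x)\to\infty$. The same applies to $\pi^*$. So \eqref{doe} is equivalent to boundedness of both functions.

\subsection{The strong law for integrable surrogates}

\begin{theorem}\label{thm1}
Suppose that
\begin{equation}\label{int}
\int_D\pi^*(x)\,dx<\infty\qquad\text{and}\qquad\int_D\frac{\pi(x)}{\pi^*(x)}\,dx<\infty.
\end{equation}
Then for all $s,\epsilon,t_0,C_0$, every $x_0\in D$ and every measurable $f:D\to\mathbb R$ with $\pi(|f|)<\infty$,
\[
\lim_{n\to\infty}\frac1{n+1}\sum_{i=0}^nf(X_i)=\pi(f)\qquad\text{almost surely.}
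\]
\end{theorem}

\begin{proof}
Since $H\le1+\pi^*+w+\pi$, the function $H$ is integrable on $D$. By \eqref{ab}, the probability of leaving $x$ in one step is at least $c/H(x)$, where $c=q_-\int_D\nu>0$. The sets $D_M=\{x\in D:\pi^*(x),w(x)\in[1/M,M]\}$ increase to $D$.

We first show that there is a constant $K$ such that, for every integrable $f\ge0$,
\begin{equation}\label{max}
\limsup_{n\to\infty}\frac1{n+1}\sum_{i=0}^nf(X_i)\le K\pi(f)\qquad\text{almost surely.}
\end{equation}
We use the jump chain representation (see Douc and Robert 2011). Let $Y_0=x_0,Y_1,\dots$ be the successive accepted states and $T_0,T_1,\dots$ their holding times. Let $T(y)$ be a geometric variable with mean $H(y)/c$. Given $(Y_0,T_0,\dots,Y_k)$, the time $T_k$ is stochastically at most $T(Y_k)$. Given also $T_k$, the state $Y_{k+1}$ has a density bounded by $J(Y_k,\cdot)$, where
\[
J(x,y)=(q_+/c)H(x)\alpha(x,y).
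\]
The function $\nu(x)J(x,y)$ is symmetric, and $J(y,x)\le(q_+/c)H(x)$. Fix $M$ so large that $x_0\in D_M$ and $(q_+/c)\int_{D\setminus D_M}H\le1/4$. Then, using \eqref{ab} once more,
\begin{equation}\label{J}
\int_{D\setminus D_M}\nu(x)J(x,y)\,dx\le\frac{\nu(y)}4,\qquad J(x,y)\le K\nu(y)\quad(x\in D_M).
\end{equation}

Cut the sequence $(Y_k,T_k)_{k\ge1}$ into blocks, ending a block each time $Y_k\in D_M$. Condition on everything before a given block. By \eqref{J} and induction, the probability that the block has a $j$th state and that this state lies in $dy$ is at most $K4^{-j}\nu(y)\,dy$. In particular the block is finite. If its sum $\sum f(Y_k)T_k$ exceeds $z$, then for some $j\ge1$ its $j$th term exceeds $2^{-j}z$. The conditional probability of this is at most
\[
\Phi(z)=K\sum_{j\ge1}4^{-j}\int_D\nu(y)\,\PP\big(f(y)T(y)>2^{-j}z\big)\,dy,
\]
and $\int_0^\infty\Phi(z)\,dz=K\pi(f)/c$. The block sums can therefore be coupled to lie below independent variables with the common tail $\min(1,\Phi)$. The states $X_0,\dots,X_n$ are covered by the initial holding period and the first $n$ blocks. The ordinary strong law now gives \eqref{max}.

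Next let $f$ be bounded, with $\pi(f)=0$. The operator $Q_C$ is a self-adjoint contraction on $L^2(\pi)$, and $q_C\alpha>0$ on $D\times D$. Hence $-1$ is not an eigenvalue, and only constants are fixed. By the spectral theorem, $\|Q_C^\ell f\|_{L^2(\pi)}$ decreases to zero as $\ell\to\infty$. By Dini's theorem the convergence is uniform on $\mathcal K$. Decomposing at the first accepted move and using \eqref{ab}, we obtain, with $r=1-c/H(x)$,
\[
|Q_C^\ell f(x)|\le r^\ell\|f\|_\infty+\frac{q_+}{\pi(x)}\sum_{j=0}^{\ell-1}r^j\,\|Q_C^{\ell-1-j}f\|_{L^2(\pi)}.
\]
Thus $Q_C^\ell f(x)\to0$ uniformly in $C\in\mathcal K$ and $x\in D_{M'}$, for every $M'$.

Let $\mathcal F_i=\sigma(X_0,\dots,X_i)$. Freezing the covariance for $\ell$ steps, as in Roberts and Rosenthal (2007), gives
\[
\E[f(X_{i+\ell})\mid\mathcal F_i]=Q_{\Gamma_i}^\ell f(X_i)+O(\ell^2/i).
\]
The variables $f(X_{i+\ell})-\E[f(X_{i+\ell})\mid\mathcal F_i]$ are bounded martingale differences along each residue class modulo $\ell$, so their averages tend to zero almost surely. Applying \eqref{max} to the indicator of $D\setminus D_{M'}$, we get
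\[
\limsup_{n\to\infty}\Big|\frac1{n+1}\sum_{i=0}^nf(X_i)\Big|\le\sup_{C\in\mathcal K,\,x\in D_{M'}}|Q_C^\ell f(x)|+K\|f\|_\infty\,\pi(D\setminus D_{M'}).
\]
Letting $\ell\to\infty$ and then $M'\to\infty$ proves the theorem for bounded $f$. For general $f$, truncate and apply \eqref{max} to the absolute value of the remainder.
\end{proof}

\subsection{Failure below the exponent one}

\begin{theorem}\label{thm2}
For every $\eta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, $s=2.4^2/d$ and $\epsilon>0$. There are a bounded set $D\subset\mathbb R^d$, bounded probability densities $\pi$ and $\pi^*$ that are positive exactly on $D$, and a set $D'\subset D$ with $\pi(D')>0$, such that
\[
\int_D(\pi/\pi^*)^\eta\,dx<\infty
\]
and, for all $t_0,C_0$ and every $x_0\in D$,
\[
\PP(X_n\in D'\text{ for only finitely many }n)>0.
\]
In particular, the strong law fails for the indicator of $D'$.
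\end{theorem}

The construction imitates the engine of Szilard (1929), with the empirical covariance as its memory. The chain enters one of many small regions at random. The covariance records which one, and widens the exit from that region more than the others. The chain can then pass, with little chance of return, into a set of much smaller probability than the one it came from. This is repeated forever. A second type of move, called a drop, restarts the mechanism after an occasional failure.

\begin{proof}
All probabilities will be expressed as powers of a parameter $\Omega$, defined in Step 3, which tends to infinity with $d$. The constants chosen below do not depend on $d$.

\medskip\noindent\emph{Step 1: a weighted graph.}
Put $R=1000$, $L=5R$ and $F=17L^2$. Let $e_1,e_2$ be the standard basis of $\mathbb Z^2$. For $u=(u_1,u_2)\in\mathbb Z^2$ put
\[
t(u)=(L+R+2)u_1+(F+R+3)u_2.
\]
The \emph{unit} $u$ is a path of $4L+1$ \emph{cells}, of types
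\[
W_0,B_0,A_0,G_0,\ W_1,B_1,A_1,G_1,\ \dots,\ G_{L-1},W_L.
\]
We also join $W_L(u)$ to $W_0(u+e_1)$, and $W_0(u)$ to $W_0(u+e_2)$. A move to the next cell of the path, or from $W_L(u)$ to $W_0(u+e_1)$, is called \emph{forward}. The move from $W_0(u)$ to $W_0(u+e_2)$ is a \emph{drop}.

Each directed edge $(c,c')$ has a cost $k(c,c')$. For $c$ in unit $u$, the value of $k(c,c')-t(u)$ is as follows.
\[
\begin{array}{lc|lc}
\text{forward from }W_l & l & W_{l+1}\to G_l & l+10\\
B_l\to A_l & l-1 & B_l\to W_l & l\\
A_l\to G_l & l-1 & A_l\to B_l & l\\
G_l\to W_{l+1} & l+17 & G_l\to A_l & l+3\\
\text{drop} & R+1 & W_0(u)\to W_L(u-e_1)\text{ or }W_0(u-e_2) & 2R+2
\end{array}
\]
From $W_l$ to $W_{l+1}$, the differences $k(c,c')-k(c',c)$ add up to $0-1-4+7=2$. Consequently, on every edge,
\begin{equation}\label{pot}
k(c,c')-k(c',c)=M(u')+m_{c'}-M(u)-m_c.
\end{equation}
Here $u,u'$ are the units of $c,c'$, the number $m_c$ depends only on the type of $c$, with $m_{W_l}=2l$, and
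\[
M(u)=(2L-3R-4)u_1-(F+2R+4)u_2.
\]
Put $P=t-M$. Then $P(e_1)=6-R<0<P(e_2)$, so the linear functions $t$ and $P$ are linearly independent. We keep only the units in the cone
\[
\mathcal U=\{u\in\mathbb Z^2:-t(u)\le P(u)\le0\}.
\]
The vector $e_1$ satisfies both inequalities strictly. On $\mathcal U$ we have $t(u)\ge|u|/K$.

\medskip\noindent\emph{Step 2: the densities.}
Choose $\theta\in(0,1/2)$ with $\eta(1+\theta)<1-2\theta$, and define
\[
b=\frac{t-\theta P}{1-2\theta},\qquad a=P-b,\qquad\text{so that }t=\theta a+(1-\theta)b.
\]
A cell $c$ of unit $u\in\mathcal U$ will be a subset of $\mathbb R^d$ of volume $c_0\Omega^{-t(u)-m_c}$, where $c_0>0$ is small and may depend on $d$ and $\epsilon$. These volumes are summable. Let $D$ be the disjoint union of the cells. On unit $u$ set
\[
\pi\propto\Omega^{P(u)},\qquad\pi^*\propto\Omega^{a(u)},\qquad\text{so that }w\propto\Omega^{b(u)}.
\]
Both densities vanish off $D$. On $\mathcal U$ we have $P\le0$, $a\le0$ and $0\le b\le(1+\theta)t/(1-2\theta)$. Hence $\pi$ and $\pi^*$ are bounded, and $w^\eta$ is integrable.

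For any two cells and any $x\in c$ we have $\int_{c'}\alpha(x,y)\,dy=c_0\Omega^{-k_0(c,c')}$, where
\[
k_0(c,c')=t(u')+m_{c'}+(a(u)-a(u'))_++(b(u)-b(u'))_+.
\]
Let $m=\max_c|m_c|$. Since $t=\theta a+(1-\theta)b$ and $a,b$ are linearly independent, there is $\gamma>0$ with
\begin{equation}\label{loc}
k_0(c,c')-t(u)+m\ge\theta\big(|a(u'-u)|+|b(u'-u)|\big)\ge\gamma|u'-u|.
\end{equation}
The function $k_0$ also satisfies \eqref{pot}. Therefore $k_0-k$ takes the same value on the two directions of an edge, and this value is invariant under translations of $\mathbb Z^2$. Define
\[
v=m+R+F+22,\qquad v_e=v+(k_0-k)(e),\qquad V=4+4\max_ev_e^2.
\]

\medskip\noindent\emph{Step 3: placing the cells.}
We place the cells so that the Gaussian proposal turns the costs $k_0$ into the costs $k$. Let $\kappa\ge V$ be a large constant, and let $p\ge3$ be an integer that is large in terms of $\kappa$. The requirements on them appear in Step 4. Define
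\[
\log\Omega=\frac1{16s\kappa^2}=\frac{d}{92.16\,\kappa^2},\qquad N=\lceil\Omega^{10}\rceil.
\]
For large $d$ there are unit vectors $\xi_1,\dots,\xi_N$ in $\mathbb R^{\lfloor d/2\rfloor}$ with $|\xi_i\cdot\xi_j|\le1/\kappa$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent normalized sign vectors violate this with probability at most
\[
N^2\exp\big(-\lfloor d/2\rfloor/(2\kappa^2)\big)=\Omega^{20-23.04+o(1)}.
\]
All other vectors below use a fixed number of the remaining coordinates.

Two cells are in the same \emph{class} if they have the same type and their units agree modulo $p$. The classes form a finite simple graph of degree at most four. Take orthonormal vectors $h_0,\dots,h_L$, a separate family for each residue of $u$ modulo $p$, and one more vector $h_*$ shared by all residues. The \emph{base point} $x_c$ of a class is
\[
W_l:\ h_l,\qquad B_l:\ h_l+h_{l+1}+h_*,\qquad A_l:\ 2h_{l+1}+h_*,\qquad G_l:\ 2h_{l+1}.
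\]

On further coordinates we define vectors $g_c$. Each edge $e$ of the class graph has its own coordinate. In it one endpoint has entry $1$, the other has entry $v_e$, and all other classes have entry $0$. A $G$-class always receives the entry $1$, so that $|g_c|^2=2$. Every other class has one more coordinate of its own, chosen to make $|g_c|^2=V$. Thus $g_c\cdot g_{c'}$ equals $v_e$ for adjacent classes and $0$ for other distinct classes.

Put $\beta^2=1/(16\kappa)$. A class that is not a $G$-class has the single \emph{site} $x_c+\beta g_c$. A $G$-class has the $N$ sites
\[
x_c+\beta g_c+\sqrt{1+\beta^2(V-2)}\;\xi_i,\qquad i=1,\dots,N.
\]
If $\Delta$ is the difference of two distinct sites, then
\begin{equation}\label{dist}
8\kappa|\Delta|^2\ \begin{cases}=16\kappa+V-v_e&\text{if their classes are joined by }e,\\ \ge16\kappa+V-19&\text{otherwise.}\end{cases}
\end{equation}
To check this, note that the base points of the non-$G$-classes are distinct integer vectors with odd coordinate sum. Their squared distances are at least $2$, with equality on edges. Their squared distances to a $G$ base point are at least $1$, with equality on edges. Distinct $G$ base points have squared distance $8$. Finally, two sites of one $G$-class satisfy $8\kappa|\Delta|^2\ge(16\kappa+V-2)(1-1/\kappa)$.

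Split each $G$-cell into $N$ \emph{pieces} of equal volume, one for each site of its class. Every other cell is a single piece. Realize the pieces belonging to a site $z$ as disjoint Borel subsets of the ball with centre $\sqrt{\epsilon/\kappa}\,z$ and radius $\sqrt{\epsilon/\kappa}/d$. This is possible for small $c_0$, and it makes $D$ bounded.

\medskip\noindent\emph{Step 4: transition probabilities.}
We consider only steps $n\ge n_0=\max(t_0,d)$. All $o(1)$ terms refer to $d\to\infty$, and are uniform in $n$, in the unit and in the past. Let $S_n$ be the covariance matrix of the empirical distribution of the sites occupied at steps $0,\dots,n$. Then $\Gamma_n=s\epsilon(I+S_n/\kappa+o(1))$, with the error measured in trace norm. The trace of $S_n$ is bounded, so $\det(\Gamma_n/(s\epsilon))$ is bounded above and below. If $x$ and $y$ belong to sites that differ by $\Delta$, it follows that
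\begin{equation}\label{q}
q_{\Gamma_n}(y-x)=q_{s\epsilon I}(0)\,\Omega^{-8\kappa|\Delta|^2+\rho_n(\Delta)+o(1)},\qquad
\rho_n(\Delta)=8\Delta^TS_n(I+S_n/\kappa)^{-1}\Delta.
\end{equation}
We call $\rho_n(\Delta)$ the \emph{response}. We choose $\kappa$ so large that the following hold, whatever $p$ and $d$ are.
\begin{enumerate}
\item[(a)] $0\le\rho_n\le R$. This holds once all sites have squared norm at most $5.1$.
\item[(b)] $\rho_n(\Delta)$ is within $0.1$ of eight times the empirical variance of $\Delta\cdot z$ over the occupied sites $z$, where inner products are computed as if $\beta=0$ and the $\xi_i$ were orthonormal.
\end{enumerate}
Note also that all responses are $o(1)$ when one site accounts for a fraction $1-o(1)$ of the past.

Measure time in multiples of $T_0$ steps, where $T_0^{-1}=c_0q_{s\epsilon I}(0)\Omega^{v-V-16\kappa}$. The \emph{rate} of a transition is $T_0$ times its one-step probability. A \emph{move} is a change of piece. By \eqref{dist}, \eqref{q} and the definition of $v_e$, the rate of the move along an edge $(c,c')$ is
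\begin{equation}\label{rate}
\Omega^{-k(c,c')+\rho_n(\Delta)+o(1)}.
\end{equation}
If $c'$ is a $G$-cell, each piece is entered at $1/N$ times this rate, with its own $\Delta$.

Call all other moves \emph{stray}. They are of two kinds. In the first, the two sites are covered by the second line of \eqref{dist}. By \eqref{loc} and (a), the total rate of such moves into a cell of unit $u'$ is at most $\Omega^{-t(u)-\gamma|u'-u|-F-3+o(1)}$. In the second, the sites coincide or their classes are adjacent. This forces $|u'-u|\ge p-1$, and $q_{\Gamma_n}\le q_{s\epsilon I}(0)$ bounds the total rate into the cell by $\Omega^{-t(u)-\gamma|u'-u|+m+16\kappa+V}$. Choose $p$ with $\gamma(p-1)/2\ge m+16\kappa+V+F+3$. Then, for large $d$,
\begin{equation}\label{stray}
\sum_{\text{stray moves}}(1+|u'-u|^2)\times\text{rate}\le\Omega^{-t(u)-F-1}.
\end{equation}

\medskip\noindent\emph{Step 5: leaving a unit after an arbitrary past.}
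Call $u$ \emph{interior} if $u$, $u\pm e_1$ and $u\pm e_2$ lie in $\mathcal U$. Suppose that at a stopping time the chain is in an interior unit $u$, and condition on the past. Let $\tau$ be the time until it leaves the unit, and $u'$ the unit it enters.

By \eqref{rate} and (a), every edge out of a cell of $u$ has rate between $\Omega^{-t(u)-2L}$ and $\Omega^{-t(u)+2L}$. So the mean wait for a move is at most $\Omega^{t(u)+2L}$, and each move is forward with conditional probability at least $\Omega^{-4L}/5$. At most $4L+1$ consecutive forward moves lead out of the unit. Since $4L(4L+1)+2L<F$, for large $d$ we have
\begin{equation}\label{soj}
\E\tau\le\Omega^{t(u)+F}.
\end{equation}
Summing \eqref{stray} over the sojourn shows that a stray move occurs with probability at most $\Omega^{-1}$, and that $\E|u'-u|^2\le2$. The two edges into the units $u-e_1$ and $u-e_2$ start at $W_0(u)$. At every step there, their rates are at most $\Omega^{-1+o(1)}$ times that of the drop.

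Hence, with probability $1-o(1)$, there is no stray move, $\tau\le\Omega^{t(u)+F+1}$, and the chain leaves by a forward move or a drop. In both cases it enters a cell $W_0$.

\medskip\noindent\emph{Step 6: leaving a unit from a fresh state.}
Call the chain \emph{fresh} if it is in $W_0(u)$ at a time not exceeding $\Omega^{t(u)-R-1}$. We claim that from a fresh state in an interior unit $u$, with probability $1-o(1)$, the next unit is $u+e_1$ and the chain is fresh on entering it. By Step 5 we may disregard stray moves. Each assertion about the path below holds with probability $1-o(1)$, and their number is fixed.

Write $t_l=t(u)+l$ (in this step only). For $0\le l<L$ we prove the following statement by induction.
\begin{quote}
$(*_l)$ The chain moves from $W_l$ to $B_l$ at a time $\sigma\in[\Omega^{t_l-1/4},\Omega^{t_l+1/4}]$, having spent a fraction $1-o(1)$ of its past in $W_l$.
\end{quote}
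By (a), no move occurs before time $\Omega^{t(u)-R-1/2}$. From then until the first move, all responses are $o(1)$. So \eqref{rate} gives $(*_0)$. Now assume $(*_l)$.

\emph{In $B_l$ and $A_l$.} For a further time $\Omega^{t_l-1/2}=o(\sigma)$, all responses remain $o(1)$. The forward rates are $\Omega^{-t_l+1+o(1)}$ and the backward rates are $\Omega^{-t_l+o(1)}$. Within this time the chain therefore moves to $A_l$ and then to a piece of $G_l$, say the one with index $i$.

\emph{In $G_l$.} Up to $o(1)$, the past consists of a fraction $\lambda$ at the current site and a fraction $1-\lambda$ at the site of $W_l$. For the purpose of (b), these sites are $2h_{l+1}+\xi_i$ and $h_l$.

The backward edge has direction $\xi_i-h_*$, whose inner products with the two sites are $1$ and $0$. Its response is at most $2.1+o(1)$, so its rate is at most $\Omega^{-t_l-0.8}$. It is not used before time $3\sigma$.

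The forward edge has direction $h_{l+1}+\xi_i$, with inner products $3$ and $0$. Its response is at least $72\lambda(1-\lambda)-0.1-o(1)$. While $0.45\le\lambda\le0.55$, its rate is therefore at least $\Omega^{-t_l+0.6}$. If the chain stayed in this piece, that period would last at least $0.4\sigma$ and would end before $3\sigma$. So the chain moves to $W_{l+1}$ before time $3\sigma$.

\emph{In $W_{l+1}$.} Up to $o(1)$, the past is now carried by $h_l$, $h_{l+1}$ and $2h_{l+1}+\xi_i$. The edge back to piece $j$ of $G_l$ has direction $h_{l+1}+\xi_j$. Its inner products with these three sites are $0,1,3$ if $j=i$, and $0,1,2$ otherwise. A variable with range $r$ has variance at most $r^2/4$. The total backward rate is thus at most
\[
\Omega^{-t_l-10}\big(N^{-1}\Omega^{18.2}+\Omega^{8.2}\big)\le2\,\Omega^{-t_{l+1}-0.8}.
\]
The forward rate is at least $\Omega^{-t_{l+1}+o(1)}$. Hence the next move is forward and occurs by time $\Omega^{t_{l+1}+1/4}$.

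If $l+1<L$, the forward edge has direction $h_{l+2}+h_*$, which is orthogonal to the three sites. Its rate is then at most $\Omega^{-t_{l+1}+0.2}$, so the move occurs after time $\Omega^{t_{l+1}-1/4}$. As $3\sigma=o(\Omega^{t_{l+1}-1/4})$, this proves $(*_{l+1})$.

If $l+1=L$, the chain enters $W_0(u+e_1)$ by time $\Omega^{t(u)+L+1/4}\le\Omega^{t(u+e_1)-R-1}$. This proves the claim.

\medskip\noindent\emph{Step 7: escape.}
Choose $\zeta\in(0,1)$ such that, for all large $j$, every $u$ with $|u-je_1|\le\zeta j$ is interior. Let $j_0$ be large. With positive probability $X_{n_0}\in W_0(j_0e_1)$, and the chain is then fresh. Condition on this event.

Let $U_0=j_0e_1,U_1,\dots$ be the successive units visited. Let $\sigma_0=n_0/T_0,\sigma_1,\dots$ be their entrance times, and put $\tau_i=\sigma_{i+1}-\sigma_i$. Define $z_i=\log_\Omega\sigma_i-t(U_i)$ and
\[
\Psi_i=\begin{cases}0&\text{if the chain is fresh at }\sigma_i,\\ 1+\lceil(z_i-F-1)_+\rceil&\text{otherwise.}\end{cases}
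\]
With $y_i=\log_\Omega\tau_i-t(U_i)$ and $\Omega\ge2$, we have
\begin{equation}\label{late}
z_{i+1}\le\max(z_i,y_i)+1-t(U_{i+1}-U_i).
\end{equation}

Call the $i$th sojourn \emph{regular} if it starts fresh and has the outcome of Step 6, or if it does not start fresh and has the outcome of Step 5. By \eqref{late}, a regular sojourn ending in a forward move does not increase $\Psi$. A regular sojourn ending in a drop lowers $\Psi$ by at least one. Indeed, if $z_i\le F+1$ then $z_{i+1}\le-R-1$ and the chain becomes fresh, and otherwise $z_{i+1}\le z_i-1$. Using \eqref{late} for irregular sojourns as well, we obtain
\[
|U_{i+1}-U_i-e_1|+2(\Psi_{i+1}-\Psi_i)\le\chi_i,
\]
where, with $K$ independent of $d$,
\[
\chi_i=K\big(1+|U_{i+1}-U_i|+(y_i-F)_+\big)\mathbf 1\{\text{sojourn }i\text{ is irregular}\}.
\]
Since $\Psi_0=0$ and $\Psi_i\ge0$, it follows that
\begin{equation}\label{dev}
|U_i-(j_0+i)e_1|\le\chi_0+\dots+\chi_{i-1}.
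\end{equation}

Suppose $U_i$ is interior. By \eqref{soj}, the conditional probability that $y_i-F>r$ is at most $\Omega^{-r}$. Together with Step 5, this bounds the conditional second moment of $\chi_i$ by a constant $K'$ independent of $d$. The sojourn is irregular with conditional probability $o(1)$. By the Cauchy--Schwarz inequality, the conditional mean of $\chi_i$ is at most $\zeta/2$ for $d\ge d_0$.

Stop at the first $i$ for which the left side of \eqref{dev} exceeds $\zeta(j_0+i)$, and set $\chi_i=0$ from then on. Let $\mathcal M_i$ be the martingale obtained from $\chi_0+\dots+\chi_{i-1}$ by subtracting conditional means. Stopping at $i$ forces $\mathcal M_i>\zeta(j_0+i)/2$. By the H\'ajek--R\'enyi inequality for martingales, the probability of ever stopping is at most
\[
\sum_{i\ge1}\frac{4\,\E(\mathcal M_i-\mathcal M_{i-1})^2}{\zeta^2(j_0+i)^2}\le\frac{4K'}{\zeta^2j_0},
\]
which is less than one for large $j_0$. If we never stop, then $|U_i|\to\infty$ and every unit is occupied for only finitely many steps. Take $D'$ to be any one cell.
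\end{proof}

The kernel \eqref{ker} is unchanged when $\pi^*$ and $w$ are interchanged. Theorem~\ref{thm2} therefore shows that the exponent one cannot be lowered in either integral of \eqref{int}.

\subsection{The exact rate for bounded surrogates}

Suppose now that $\pi^*$ and $w$ are bounded on $D$, so that \eqref{doe} holds. Let $\mu$ and $\Sigma$ be the mean and covariance of $\pi$, and put
\[
C_*=s(\Sigma+\epsilon I),\qquad\varphi(x)=s\big((x-\mu)(x-\mu)^T-\Sigma\big).
\]
We may assume $C_*\in\mathcal K$. With $\Pi f=\pi(f)$, the operator
\[
Z_C=\sum_{j\ge0}(Q_C^j-\Pi)=(I-Q_C+\Pi)^{-1}-\Pi
\]
acts on bounded functions and is real-analytic on the set of positive definite matrices $C$. Let $(E_a)$ be an orthonormal basis of the symmetric matrices, and write $\varphi=\sum_a\varphi_aE_a$. Let $\partial_a$ denote the derivative at $C_*$ in the direction $E_a$. Define the bounded function
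\[
\psi=\sum_a(\partial_aZ)\varphi_a.
\]

\begin{theorem}\label{thm3}
If $\pi^*$ and $\pi/\pi^*$ are bounded on $D$, then
\[
\sup_{|f|\le1}\Big|\E f(X_n)-\pi(f)-\frac{\pi(\psi f)}n\Big|=O(n^{-3/2}).
\]
For given $\pi,\pi^*$ and $s$, we have $\pi(|\psi|)>0$ for all but finitely many $\epsilon>0$. For these $\epsilon$, the total variation distance between the law of $X_n$ and $\pi$ is asymptotic to $\pi(|\psi|)/(2n)$.
\end{theorem}

\begin{proof}
We start with the decomposition of Andrieu and Moulines (2006). For bounded $g$, the identity $(I-Q_C)Z_Cg=g-\pi(g)$ gives
\begin{align*}
\sum_{k=1}^n\big(g(X_k)-\pi(g)\big)={}&\sum_{k=1}^n\big[Z_{\Gamma_{k-1}}g(X_k)-Q_{\Gamma_{k-1}}Z_{\Gamma_{k-1}}g(X_{k-1})\big]\\
&+\sum_{k=1}^n(Z_{\Gamma_k}-Z_{\Gamma_{k-1}})g(X_k)+O(1).
\end{align*}
The first sum on the right is a martingale with bounded increments, and the second is $O(\log n)$. Applied to first and second moments, this yields $\E|\bar X_n-\mu|+\E|\Gamma_n-C_*|\le Kn^{-1/2}$. Then \eqref{rec} gives
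\begin{equation}\label{inc}
\E\,\big|\Gamma_n-\Gamma_{n-1}-\varphi(X_n)/n\big|\le Kn^{-3/2}.
\end{equation}

By \eqref{doe} and the product rule, $Q_C^j-\Pi$ and its first two derivatives in $C$ have norm at most $Kr^j$ on $\mathcal K$, for some $r<1$. Let $|f|\le1$. Since $\E Q^{j+1}_{\Gamma_{k-1}}f(X_{k-1})=\E Q^j_{\Gamma_{k-1}}f(X_k)$, telescoping gives
\begin{equation}\label{tel}
\E f(X_n)-\pi(f)=\sum_{0\le j<n/2}\E\big[(Q^j_{\Gamma_{n-j}}-Q^j_{\Gamma_{n-j-1}})f(X_{n-j})\big]+O(r^{n/2}).
\end{equation}
The $j$th term is $O(r^j/n)$. Hence $|\E g(X_n)-\pi(g)|\le K\|g\|_\infty/n$ for all bounded $g$. By Taylor's formula and \eqref{inc}, the $j$th term in \eqref{tel} equals
\[
\frac1{n-j}\sum_a\E\big[\varphi_a(X_{n-j})\,(\partial_aQ^j)f(X_{n-j})\big]+O(r^jn^{-3/2}).
\]
The bound just obtained allows us to replace each expectation by the integral against $\pi$. Summing over $j$, we get
\[
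\E f(X_n)-\pi(f)=\frac1n\sum_a\pi\big(\varphi_a\,(\partial_aZ)f\big)+O(n^{-3/2}).
\]
Every $Z_C$ is symmetric with respect to $\pi$, and hence so is $\partial_aZ$. The sum therefore equals $\pi(\psi f)$, which proves the expansion.

It remains to show that $\psi$ does not vanish. Take $f(x)=|x-\mu|^2-\tr\Sigma$. Since $\Sigma$ is positive definite, $\epsilon\mapsto\pi(\psi f)$ is real-analytic on an open interval containing $[0,\infty)$. It suffices to show that it is positive for large $\epsilon$.

Write $I-Q_C=\det(C)^{-1/2}\mathcal L(C^{-1})$, where, for a constant $c_d>0$,
\[
\mathcal L(B)g(x)=c_d\int_De^{-(y-x)^TB(y-x)/2}\alpha(x,y)\big(g(x)-g(y)\big)\,dy.
\]
For small $c>0$, the operator $I-c\mathcal L(0)$ is a $\pi$-reversible Markov kernel satisfying a bound of the form \eqref{doe}. So $\mathcal L(B)$ has an analytic inverse $\mathcal R(B)$ near $B=0$, on bounded functions of mean zero. On these functions $Z_C=\det(C)^{1/2}\mathcal R(C^{-1})$. As $\epsilon\to\infty$,
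\[
(\partial_aZ)f=\det(C_*)^{1/2}\Big(\frac{\tr E_a}{2s\epsilon}\,\mathcal R(0)f+O(\epsilon^{-2})\Big).
\]
Because $\sum_a\varphi_a\tr E_a=sf$, it follows that
\[
\pi(\psi f)=\det(C_*)^{1/2}\Big(\frac{\pi(f\,\mathcal R(0)f)}{2\epsilon}+O(\epsilon^{-2})\Big).
\]
The function $g=\mathcal R(0)f$ is not almost everywhere constant, so
\[
\pi(f\,\mathcal R(0)f)=\frac{c_d}2\iint\pi(x)\alpha(x,y)\big(g(x)-g(y)\big)^2\,dx\,dy>0.\qedhere
\]
\end{proof}

\section{Applications of the ergodicity results}\label{app}

\subsection{Truncated multivariate distributions}

Mondal et al.\ (2021) sample truncated $t$ and banana-shaped distributions with Gaussian surrogates. In both examples the target and the surrogate are continuous and positive on a compact box, so Theorems~\ref{thm1} and~\ref{thm3} apply. Averages of all integrable functions converge. For bounded $f$, summing the expansion in Theorem~\ref{thm3} gives
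\[
\E\Big[\frac1{n+1}\sum_{i=0}^nf(X_i)\Big]-\pi(f)=\pi(\psi f)\frac{\log n}{n}+O(n^{-1}).
\]
If the first half of the run is discarded, as in their experiments, the bias is $2\log2\cdot\pi(\psi f)/n+O(n^{-3/2})$. For a frozen kernel, the same burn-in would make the bias exponentially small.

\subsection{Densities that vanish or diverge at a boundary}

On $D=(0,1)$, let $\pi(x)\propto x^{a-1}$ and $\pi^*(x)\propto x^{a^*-1}$ with $a,a^*>0$. The minorization \eqref{doe} requires $1\le a^*\le a$, and so it never holds when $a<1$. Theorem~\ref{thm1} applies for every $a>0$ and every $a^*<a+1$. It also covers unbounded test functions such as $\log x$.

\subsection{A safeguard for an arbitrary surrogate}

The second integral in \eqref{int} involves the expensive target and may be hard to check. It can be made finite without evaluating the target. Given an integrable surrogate and a constant $c>0$, use $\pi^*+c$ in the first stage. Then $\pi/(\pi^*+c)\le\pi/c$ is integrable, so Theorem~\ref{thm1} applies to every target with bounded support. This is the analogue of the defensive mixtures of importance sampling (Hesterberg 1995).

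\section{Discussion and conclusion}\label{disc}

Without adaptation, a positive surrogate affects only the efficiency of a two-stage sampler. With covariance adaptation it can also destroy consistency. On a bounded domain, integrability of $\pi^*$ and $\pi/\pi^*$ guarantees the strong law for all integrable functions, and no smaller exponent does so in all dimensions. Even for bounded $\pi^*$ and $\pi/\pi^*$, adaptation typically slows the convergence of the marginal laws from geometric to order $1/n$.

Condition \eqref{int} is sharp in its exponent, but we do not claim that it is necessary for each individual pair $(\pi,\pi^*)$. The counterexample has very high dimension and discontinuous densities. We do not know whether failure is possible in low dimension or with smooth densities, or what the best exponent is for a fixed dimension and domain.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
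\item Andrieu C, Atchad\'e YF (2007) On the efficiency of adaptive MCMC algorithms. Electron Commun Probab 12:336--349
\item Andrieu C, Moulines \'E (2006) On the ergodicity properties of some adaptive MCMC algorithms. Ann Appl Probab 16:1462--1505
\item Atchad\'e YF, Fort G (2010) Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. Bernoulli 16:116--154
\item Atchad\'e YF, Rosenthal JS (2005) On adaptive Markov chain Monte Carlo algorithms. Bernoulli 11:815--828
\item Banterle M, Grazian C, Lee A, Robert CP (2019) Accelerating Metropolis--Hastings algorithms by delayed acceptance. Found Data Sci 1:103--128
\item Brown A, Rosenthal JS (2024) Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084
\item Chotard A (2026) Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568
\item Christen JA, Fox C (2005) Markov chain Monte Carlo using an approximation. J Comput Graph Stat 14:795--810
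\item Douc R, Robert CP (2011) A vanilla Rao--Blackwellization of Metropolis--Hastings algorithms. Ann Stat 39:261--277
\item Efendiev Y, Hou T, Luo W (2006) Preconditioning Markov chain Monte Carlo simulations using coarse-scale models. SIAM J Sci Comput 28:776--803
\item Fort G, Moulines E, Priouret P (2011) Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. Ann Stat 39:3262--3289
\item Haario H, Saksman E, Tamminen J (2001) An adaptive Metropolis algorithm. Bernoulli 7:223--242
\item Hesterberg T (1995) Weighted average importance sampling and defensive mixture distributions. Technometrics 37:185--194
\item Laitinen P, Vihola M (2024) An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903
\item {\L}atuszy\'nski K, Roberts GO, Rosenthal JS (2013) Adaptive Gibbs samplers and related MCMC methods. Ann Appl Probab 23:66--98
\item Mondal A, Yin K, Mandal A (2021) A two stage adaptive Metropolis algorithm. arXiv:2101.00118
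\item Roberts GO, Rosenthal JS (2007) Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. J Appl Probab 44:458--475
\item Saksman E, Vihola M (2010) On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. Ann Appl Probab 20:2178--2203
\item Sherlock C, Golightly A, Henderson DA (2017) Adaptive, delayed-acceptance MCMC for targets with expensive likelihoods. J Comput Graph Stat 26:434--444
\item Szilard L (1929) \"Uber die Entropieverminderung in einem thermodynamischen System bei Eingriffen intelligenter Wesen. Z Phys 53:840--856
\end{list}

\end{document}
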